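# A sharp count of the exceptional iterations of the feasible-start augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible-start proximal augmented Lagrangian method of Adeoye, Latafat and Bemporad gives separate blocks of constraints separate penalty parameters and lets these grow polynomially. Its constraint residuals are known to vanish along a subsequence. We determine how far this can be strengthened. With $B$ penalty parameters and growth function $(k+1)^\alpha$, $\alpha>1$, at most $(B-1)\log_\alpha\log K+O(1)$ of the first $K$ iterates fail to be $\varepsilon$-KKT points, for any $\varepsilon$ above the limiting inner tolerance. For the purely polynomial update this count is exact up to the additive constant. It is attained on a smooth degenerate problem in one bounded variable, even when every subproblem is solved globally. In particular, the method can have infeasible accumulation points, and for $\alpha<2$ one cubic equation and one linear inequality suffice. For nondecreasing superlinear growth functions, we also show that the residuals vanish along the whole sequence, for all problems and all admissible inner solutions, if and only if $B=1$, or $B=2$ and the penalties grow geometrically. All results hold with and without the proximal term.

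**2020 AMS Subject Classification:** 65K05, 90C26, 90C30.

## 1 Introduction

We study nonlinear programs whose constraints are grouped into $B$ blocks,

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x):=f_1(x)+f_2(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in\mathcal I_=),\qquad c_i(x)\le 0\ \ (i\in\mathcal I_\le).\tag{1.1}
$$

Here $\mathcal I_=$ and $\mathcal I_\le$ partition $\{1,\dots,B\}$, the functions $f_1$ and $c_i:\mathbb R^n\to\mathbb R^{m_i}$ are smooth and possibly nonconvex, and $f_2$ is convex.

Adeoye, Latafat and Bemporad [1] proposed for (1.1) a proximal augmented Lagrangian method, FS-P-ALM, and its non-proximal version FS-ALM. Both start from a feasible point and do not safeguard the multipliers. Each block has its own penalty parameter. When the residual of a block does not decrease sufficiently at iteration $k$, its parameter is raised to at least a multiple of $\phi(k)$, with $\phi(k)=(k+1)^\alpha$ as the recommended choice. The analysis in [1] is written for one equality block and one inequality block, and a remark extends it to finer partitions. Without any constraint qualification, it shows that the stationarity residual eventually stays small and that the constraint residuals vanish *along a subsequence*.

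### 1.1 Motivation and contributions

A subsequence is enough for finite termination. It is less than the theory of safeguarded methods provides, where an upper bound on the augmented Lagrangian makes *every* accumulation point feasible [5, Ex. 4.12], [3, Lem. 3.1]. In [1] the subsequence comes from a combinatorial argument that synchronizes the two penalty updates, so one might expect a better proof to remove it. We show that it cannot be removed, and we count the iterations that it must omit.

1. **An exact count.** For $\phi(k)=(k+1)^\alpha$ and $\varepsilon$ above the limiting inner tolerance, all but $(B-1)\log_\alpha\log K+O(1)$ of the first $K$ iterates are $\varepsilon$-KKT points (Theorem 3.1). For the purely polynomial update used in the experiments of [1], one explicit problem attains this count for every $\alpha>1$ when the subproblems are solved globally (Theorem 3.2).

2. **Polynomial examples.** Consider minimizing $-x$ over $[0,2]$ subject to $x^d(1-x)=0$ and $x\le\frac12$, with $d\ge2$. With the same update and global solves, the iterates converge to the solution if and only if $\alpha\ge 2d-2$. Otherwise they also accumulate at the infeasible point $x=1$ (Theorem 3.3).

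3. **A classification.** Among nondecreasing superlinear growth functions, and over all inner solutions that the method admits, convergence of the whole residual sequence is always guaranteed with one penalty parameter. With two it is guaranteed exactly when the growth is geometric. With three or more it is never guaranteed (Theorem 3.4).

The mechanism can be seen in the second item. Near $x=0$ the multiplier $\lambda$ of the equation diverges, and under slow penalty growth so does $\lambda^2/\rho$. Meanwhile the inequality holds, so its penalty parameter $\nu$ is not updated. Moving to a point near $x=1$ lowers the augmented Lagrangian by about $\lambda^2/(2\rho)$ at a cost of about $\nu/8$. Eventually the move pays off. Then $\nu$ is raised, the iterates return, and the cycle starts again.

### 1.2 Other related work

The control of $\|\lambda\|^2/\rho$ by a feasible start, combined with a polynomial schedule, appears in Grapiglia and Yuan [10], who bound the first index at which an approximate KKT point is found. Evens et al. [9] prove finite termination with a less conservative progress test. Both use one penalty parameter. Our Lemma 4.1 is the block form of the estimate in [10] and [1, §4], and Lemma 4.2 refines an argument from [1, §4]. Separate penalty parameters for groups of constraints are older; see [7] and [2], where the multiplier estimates are controlled by other means.

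With global subproblem solves on a feasible problem, all accumulation points of the safeguarded method are global minimizers [4, 5]. Birgin, De Marchi and Mehlitz [3] recently extended this to safeguards that grow slowly enough for $\|\lambda\|^2/\rho$ to vanish. Wang and Li [12] give convergent global schemes that do not require bounded multipliers. That multipliers can diverge at a minimizer which is not a KKT point is well known; see, e.g., [8].

The closest earlier counterexample is due to Kanzow and Steck [11]. In their one-dimensional problem the unsafeguarded method, with one penalty parameter and suitably selected local minimizers, has an infeasible accumulation point. By Theorem 3.4, the feasible-start method with one parameter cannot behave in this way. Our examples depend on the interaction of several parameters, and the main ones use global minimizers. We are not aware of an earlier count or classification of this kind.

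### 1.3 Organization

Section 2 collects the assumptions. Section 3 recalls the method and states the results. The upper bound is proved in Section 4, the lower bounds in Section 5, and the classification in Section 6.

### 1.4 Notations

We write $[B]=\{1,\dots,B\}$ and $[\,\cdot\,]_+=\max\{0,\cdot\}$, and $\|\cdot\|$ is the Euclidean norm. The map $\Pi_i$ is the identity for $i\in\mathcal I_=$ and $[\,\cdot\,]_+$ for $i\in\mathcal I_\le$. Intervals of indices contain only integers. The letter $C$ denotes a positive constant that may change from line to line. Constants, including those in $O(\cdot)$ and $\asymp$ and the threshold implied by "large", may depend on the problem, the parameters, the run and $\varepsilon$, but never on iteration indices.

## 2 Assumptions and preliminaries

**Assumption 2.1 (Problem data).** The functions $f_1,c_1,\dots,c_B$ are continuously differentiable, $f_2$ is proper, closed and convex, and $f^\star:=\inf f>-\infty$. A feasible point $x^0\in\operatorname{dom}f_2$ is given.

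**Assumption 2.2 (Growth functions).** The functions $\phi,\phi_\gamma:\mathbb N\to(0,\infty)$ satisfy $k/\phi(k)\to0$ and $k/\phi_\gamma(k)\to0$, and $\phi$ is nondecreasing.

Both assumptions are in force throughout. They are those of [1], except that we add monotonicity of $\phi$ and do not need a bound on ratios of consecutive values. We use the optimality measure of [1], which follows [6].

**Definition 2.3 ($\varepsilon$-KKT point).** A pair $(x,y)$ with $y=(y_1,\dots,y_B)$ is an $\varepsilon$-KKT point if

$$
\Big\|x-\operatorname{prox}_{f_2}\Big(x-\nabla f_1(x)-\sum_iJ_{c_i}(x)^\top y_i\Big)\Big\|_\infty\le\varepsilon,\qquad \max_i\|\Pi_i(c_i(x))\|_\infty\le\varepsilon,
$$

and, for $i\in\mathcal I_\le$, the vector $y_i$ is nonnegative and vanishes in every component in which $c_i(x)<-\varepsilon$.

## 3 The method and the main results

The $k$-th subproblem has the objective

$$
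\Phi_k(x):=f(x)+\sum_{i=1}^B\frac{\|\Pi_i(y_i^k+\rho_{i,k}c_i(x))\|^2-\|y_i^k\|^2}{2\rho_{i,k}}+\frac{\|x-x^k\|^2}{2\gamma_k}.
$$

Its smooth part, obtained by replacing $f$ with $f_1$, is denoted by $\mathcal L_k$.

> **Algorithm 1** (FS-P-ALM of [1], with $B$ blocks).
>
> *Require:* a feasible $x^0$; multipliers $y_i^0=\Pi_i(y_i^0)$; positive numbers $\rho_{i,0},\hat\rho_i,\gamma_0,\hat\gamma,\delta$; $\beta\in(0,1)$; $\xi\ge1$; positive tolerances $\tau_k\to\tau\ge0$. Put $r_i^0=0$. For $k=0,1,\dots$:
>
> 1. Let $\hat x^k=x^k$ if $\Phi_k(x^k)\le f(x^0)+\frac1{2\gamma_k}\|x^0-x^k\|^2$, and $\hat x^k=x^0$ otherwise.
> 2. Find $x^{k+1}$ with $\Phi_k(x^{k+1})\le\Phi_k(\hat x^k)$ and $\|x^{k+1}-\operatorname{prox}_{f_2}(x^{k+1}-\nabla\mathcal L_k(x^{k+1}))\|_\infty\le\tau_k$.
> 3. Let $y_i^{k+1}=\Pi_i(y_i^k+\rho_{i,k}c_i(x^{k+1}))$ and $r_i^{k+1}=(y_i^{k+1}-y_i^k)/\rho_{i,k}$.
> 4. Let $\rho_{i,k+1}=\rho_{i,k}$ if $\|r_i^{k+1}\|_\infty\le\beta\|r_i^k\|_\infty$, and $\rho_{i,k+1}=\max\{\xi\rho_{i,k},\hat\rho_i\phi(k+1)\}$ otherwise.
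> 5. Let $\gamma_{k+1}=\max\{\delta\|x^0-x^{k+1}\|^2,\hat\gamma\phi_\gamma(k+1)\}$.

FS-ALM is the variant with $\gamma_k\equiv\infty$. Every statement below covers it as well, with $1/\gamma_k=0$.

For an equality block $r_i^k=c_i(x^k)$. For an inequality block $r_i^k=\max\{c_i(x^k),-y_i^{k-1}/\rho_{i,k-1}\}$, which is $-E^k$ in the notation of [1]. The descent condition in step 2 is the hypothesis on the inner solver made in [1, §4]. We use one factor $\xi$ for all blocks. The experiments in [1] run the proposed methods with the *purely polynomial update*

$$
\xi=1,\qquad \phi(k)=(k+1)^\alpha,\qquad\alpha>1.\tag{3.1}
$$

A *run* is any sequence generated by Algorithm 1. It is *exact* if each $x^{k+1}$ is a global minimizer of $\Phi_k$. Global minimizers satisfy step 2 for all tolerances, so for exact runs we may take $\tau=0$. We count the exceptional iterations by

$$
N_\varepsilon(K):=\#\{k\in[K]:(x^k,y^k)\text{ is not an }\varepsilon\text{-KKT point}\}.
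$$

**Theorem 3.1 (Upper bound).** For every run and every $\varepsilon>\tau$, we have $N_\varepsilon(K)=o(\log K)$. If $\phi(k)=(k+1)^\alpha$ with $\alpha>1$, then

$$
N_\varepsilon(K)\le(B-1)\log_\alpha\log K+O(1).
$$

For the lower bound, let $B\ge2$ and consider the following problem, in which each of the $B$ scalar constraints is a block:

$$
\operatorname*{minimize}_{x\in[0,B]}\ -x\quad\text{subject to}\quad h(x)=0,\qquad g_i(x)\le0\quad(i\in[B-1]).\tag{3.2}
$$

The interval is encoded by $f_2$, and $x^0=0$. Exact runs exist by compactness.

**Theorem 3.2 (Matching lower bound).** In (3.2) take

$$
h(x)=e^{-1/x}\prod_{i=1}^{B-1}\Big(1-\frac xi\Big)\ \ (x>0),\qquad h(x)=0\ \ (x\le0),\qquad g_i(x)=\tfrac12-(x-i)^2 .
$$

Use the update (3.1), with all other parameters and the initial multipliers arbitrary. In every exact run, at least $(B-1)\log_\alpha\log K-O(1)$ of the first $K$ iterates violate an inequality by at least $\frac14$. Hence the run has an infeasible accumulation point, and

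$$
N_\varepsilon(K)=(B-1)\log_\alpha\log K+O(1)\qquad\text{for every }\varepsilon\in(0,\tfrac14).
$$

**Theorem 3.3 (Polynomial examples).** In (3.2) take $B=2$, $h(x)=x^d(1-x)$ with an integer $d\ge2$, and $g_1(x)=x-\frac12$. Consider any exact run with the update (3.1). If $\alpha\ge2d-2$, then $x^k\to0$. If $\alpha<2d-2$, the accumulation points are the solution $0$ and the infeasible point $1$.

Call the schedule *geometric* if $\xi>1$, or if there is $Q\in\mathbb N$ with $\phi(k+Q)\ge2\phi(k)$ for all large $k$.

**Theorem 3.4 (Convergence of the whole sequence).** Fix $B$ and the parameters of Algorithm 1. The following are equivalent.

- (a) For every problem with $B$ blocks, all initial multipliers and every run, $r_i^k\to0$ for all $i\in[B]$.
- (b) Either $B=1$, or $B=2$ and the schedule is geometric.

If $B=2$ and the schedule is not geometric, there is a $C^\infty$ instance of (3.2) on which every exact run has an infeasible accumulation point.

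**Remark 3.5 (Scope).** In our instances of (3.2) the only feasible point is not a KKT point, which the assumptions of [1] allow. The results do not contradict the finite termination proved there. The counterexample for $B\ge3$ in Theorem 3.4 is of a weaker kind than the others: its iterates are unbounded, and they are admissible local minimizers of the subproblems, not necessarily global ones.

## 4 Convergence analysis

Block $i$ *passes* at index $k\ge1$ if $\|r_i^k\|_\infty\le\beta\|r_i^{k-1}\|_\infty$, and *fails* otherwise. It is *recurrent* if it fails infinitely often, and *settled* otherwise. Let $t_i(k)$ be its last failure up to index $k$, or $0$ if there is none, and let $T(k):=\max_it_i(k)$. Put

$$
a_{i,k}:=\frac{\|y_i^k\|^2}{\rho_{i,k}},\qquad \bar a_{i,k+1}:=\frac{\|y_i^{k+1}\|^2}{\rho_{i,k}}\ge a_{i,k+1},\qquad V_k:=\sum_ia_{i,k},
$$

and $\Delta:=1+2(f(x^0)-f^\star)+1/\delta$.

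**Lemma 4.1 (Multiplier control; cf. [1, 10]).** For every $k$,

$$
\sum_i\bar a_{i,k+1}+\frac{\|x^{k+1}-x^k\|^2}{\gamma_k}\le V_k+\Delta.\tag{4.1}
$$

Consequently $V_k\le V_0+k\Delta$ and

$$
\rho_{i,k}\|r_i^{k+1}\|^2\le4(V_k+\Delta).\tag{4.2}
$$

If $\varepsilon>\tau$, $k$ is large and $\max_i\|r_i^k\|_\infty\le\varepsilon$, then $(x^k,y^k)$ is an $\varepsilon$-KKT point.

*Proof.* Feasibility gives $\|\Pi_i(y_i^k+\rho_{i,k}c_i(x^0))\|\le\|y_i^k\|$. By steps 1, 2 and 5,

$$
2\Phi_k(x^{k+1})\le2f(x^0)+\|x^0-x^k\|^2/\gamma_k\le2f(x^0)+1/\delta .
$$

Expanding the left-hand side yields (4.1). The bound on $V_k$ follows by induction, and (4.2) follows from $\rho_{i,k}\|r_i^{k+1}\|^2\le2a_{i,k}+2\bar a_{i,k+1}$.

The vector $\nabla\mathcal L_k(x^{k+1})$ differs from the Lagrangian gradient at $(x^{k+1},y^{k+1})$ by $(x^{k+1}-x^k)/\gamma_k$. The squared norm of this difference is at most $(V_k+\Delta)/\gamma_k\to0$. Since the proximal map is nonexpansive, the stationarity condition holds for large $k$.

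For an equality block, $c_i(x^k)=r_i^k$. For an inequality block, $c_i(x^k)\le r_i^k\le\varepsilon$. In a component where $c_i(x^k)<-\varepsilon\le r_i^k$, we must have $r_i^k=-y_i^{k-1}/\rho_{i,k-1}$, that is, $y_i^k=0$. ∎

**Lemma 4.2 (Settled and recurrent blocks).** If block $i$ is settled, then $\rho_{i,k}$ and $y_i^k$ are bounded and $r_i^k\to0$. If it is recurrent, then $\rho_{i,k}\to\infty$, $y_i^k/\rho_{i,k}\to0$, and $r_i^k\to0$ along the indices at which it passes.

*Proof.* A settled block eventually has a constant penalty and geometrically decreasing residuals, which gives the first claim.

For a recurrent block, $t:=t_i(k)\to\infty$ and $\rho_{i,k}=\rho_{i,t}\ge\hat\rho_i\phi(t)$. By Lemma 4.1, both $\|y_i^t\|/\rho_{i,t}$ and $\|r_i^{t+1}\|$ are $O(\sqrt{t/\phi(t)})=o(1)$. It remains to note that

$$
\|r_i^j\|_\infty\le\beta^{j-t-1}\|r_i^{t+1}\|_\infty\quad(t<j\le k),\qquad \frac{y_i^k}{\rho_{i,k}}=\frac{y_i^t}{\rho_{i,t}}+\sum_{j=t+1}^kr_i^j .\qquad∎
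$$

The bound $V_k=O(k)$ charges every iteration. The next lemma shows that a stretch without failures adds little to $V_k$, however long it is.

**Lemma 4.3 (Stretches without failures).** There are constants $\kappa,D$ such that the following hold for all $s\le t$.

1. If block $i$ passes throughout $(s,t]$ and $U\ge\max\{1,a_{i,s},a_{i,s+1}\}$, then $|a_{i,k}-a_{i,l}|\le1$ whenever $s+\kappa\sqrt U\le k\le l\le t$.
2. Let $I\subseteq[B]$ and $V_k^I:=\sum_{i\in I}a_{i,k}$. If all blocks in $I$ pass throughout $(s,t]$, and $V_{k+1}^I\le V_k^I+\Delta+1$ for $s\le k<t$, then $\sqrt{V_t^I+\Delta+1}\le\sqrt{V_s^I}+D$.

*Proof.* We may assume $t>s$. For part 1, put $b_k=y_i^k/\sqrt{\rho_{i,s}}$, so that $a_{i,k}=\|b_k\|^2$ on $[s,t]$. With $m=\max_im_i$, the passed tests give

$$
\|b_{k+1}-b_k\|\le\sqrt m\,\beta^{k-s}\|b_{s+1}-b_s\|\le2\sqrt{mU}\,\beta^{k-s}\qquad(s\le k<t).
$$

Hence $\|b_k\|\le C\sqrt U$ and $\|b_l-b_k\|\le C\sqrt U\beta^{k-s}$ for $s\le k\le l\le t$. In the stated range, therefore,

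$$
|a_{i,k}-a_{i,l}|\le CU\beta^{\kappa\sqrt U}\le\frac{2C}{(\kappa\log\beta)^2},
$$

where we used $e^{-x}\le2/x^2$. This is at most $1$ for a suitable $\kappa$.

For part 2, let $U=V_s^I+\Delta+1$ and $s'=\min\{t,s+\lceil\kappa\sqrt U\rceil\}$. Then $V_{s'}^I\le V_s^I+(\Delta+1)\lceil\kappa\sqrt U\rceil$, and part 1 gives $V_t^I\le V_{s'}^I+B$. Thus

$$
V_t^I+\Delta+1\le V_s^I+C\Big(1+\sqrt{V_s^I}\Big)\le\Big(\sqrt{V_s^I}+C+1\Big)^2.\qquad∎
$$

**Lemma 4.4 (A large residual requires an outdated penalty).** For every $\varepsilon>0$ there is $A\ge1$ with the following property. If $k$ is large and $\|r_i^{k+1}\|_\infty>\varepsilon$, then block $i$ is recurrent, it fails at $k+1$, and

$$
\phi(t_i(k))\le A\,(T(k)+1).\tag{4.3}
$$

*Proof.* The first two claims follow from Lemma 4.2. Lemma 4.3(2), with $I=[B]$ and the interval $(T(k),k]$, gives

$$
V_k+\Delta\le\Big(\sqrt{V_{T(k)}}+D\Big)^2\le C(T(k)+1).
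$$

Combine this with (4.2) and $\rho_{i,k}\ge\hat\rho_i\phi(t_i(k))$. ∎

**Proof of Theorem 3.1.** By Lemma 4.1 it suffices to count the indices at which some residual exceeds $\varepsilon$. Let $I$ be the set of recurrent blocks. If $I$ is empty, there are finitely many such indices. Otherwise $t_i(k)\to\infty$ for $i\in I$, and $T(k)=\max_{i\in I}t_i(k)$ for large $k$.

Let $\ell$ be a function that, for large arguments, is nonnegative and nondecreasing and satisfies

$$
\phi(t)\le A(T+1)\ \Longrightarrow\ \ell(T)\ge\ell(t)+1.\tag{4.4}
$$

For large $k$ define

$$
P_k:=\sum_{j\in I}\ell(t_j(k))-\ell(T(k))=\min_{i\in I}\sum_{j\in I\setminus\{i\}}\ell(t_j(k)).
$$

The second expression shows that $P_k$ is nondecreasing and that $0\le P_k\le(B-1)\ell(k)$. If $\|r_i^{k+1}\|_\infty>\varepsilon$, then Lemma 4.4 gives $T(k+1)=t_i(k+1)=k+1$, and

$$
P_{k+1}\ge\sum_{j\in I\setminus\{i\}}\ell(t_j(k))=P_k+\ell(T(k))-\ell(t_i(k))\ge P_k+1 .
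$$

Therefore $N_\varepsilon(K)\le(B-1)\ell(K)+O(1)$.

Since $\phi(t)/t\to\infty$, the function $\ell(t)=\sigma\log(t+1)$ satisfies (4.4) for every $\sigma>0$. This proves $N_\varepsilon(K)=o(\log K)$.

For $\phi(t)=(t+1)^\alpha$, put $b=A^{-1/(\alpha-1)}$. The premise of (4.4) then reads $(b(t+1))^\alpha\le b(T+1)$. So we may take $\ell(t)=\log_\alpha\log(b(t+1))$, which proves the second claim. ∎

**Remark 4.5 (One common test).** If $B=1$, then $t_1(k)=T(k)$, and for a recurrent block (4.3) is false for large $k$. Hence $r_1^k\to0$. The same proofs apply for any $B$ if step 4 is modified so that a failure of one block counts as a failure of all. This modification makes all residuals vanish along the whole sequence while keeping the polynomial schedule.

## 5 Exact runs that keep losing feasibility

In this section $\xi=1$, and the data of (3.2) are $C^\infty$ and satisfy the following conditions.

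- **(H1)** The zeros of $h$ in $[0,B]$ are $0,1,\dots,B-1$. Moreover $h'(0)=0$, and $h'(i)\ne0$ for $i\in[B-1]$.
- **(H2)** For some $\bar x\in(0,\frac12)$, the derivative $h'$ is positive and nondecreasing on $(0,\bar x]$, and $\omega:=(h')^2/h$ satisfies $\omega(x)\le2\omega(x')$ for $0<x\le x'\le\bar x$.
- **(H3)** $g_i(i)=\frac12$, and $g_i(j)\le-\frac12$ for $j\in\{0,\dots,B-1\}\setminus\{i\}$.

Thus $0$ is the only feasible point. The problems of Theorems 3.2 and 3.3 clearly satisfy (H1) and (H3). They satisfy (H2) because $h''>0$ just to the right of $0$, where $\omega(x)$ equals $e^{-1/x}x^{-4}(1+O(x))$ and $d^2x^{d-2}(1+O(x))$, respectively.

Fix an exact run. As in [1], we write $\lambda^k,\rho_k,\hat\rho$ for the quantities of the equality block, and $\mu_i^k,\nu_{i,k}$ for the multiplier and penalty of $g_i$. We call $k$ a *home index* if $x^k\le\bar x$, and an *excursion to $i$* if $g_i(x^k)\ge\frac14$.

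On $[0,B]$, the objective and the proximal terms are uniformly bounded. Hence $\Phi_k(x^{k+1})\le\Phi_k(z)$ gives, for all $z\in[0,B]$,

$$
\frac{(\lambda^{k+1})^2}{\rho_k}+\sum_i\frac{(\mu_i^{k+1})^2}{\nu_{i,k}}\le\frac{(\lambda^k+\rho_kh(z))^2}{\rho_k}+\sum_i\frac{[\mu_i^k+\nu_{i,k}g_i(z)]_+^2}{\nu_{i,k}}+C.\tag{5.1}
$$

By Lemma 4.2, the $i$-th summand on the right is always at most $C\nu_{i,k}$. If $g_i(z)\le-\frac14$, it is at most $C$, because it is bounded for a settled block and eventually zero for a recurrent one. Taking $z=0$ we obtain

$$
\frac{(\lambda^{k+1})^2}{\rho_k}+\sum_i\frac{(\mu_i^{k+1})^2}{\nu_{i,k}}\le\frac{(\lambda^k)^2}{\rho_k}+C.\tag{5.2}
$$

**Lemma 5.1 (Structure of exact runs).**

1. The distance from $x^k$ to $\{0,\dots,B-1\}$ tends to zero. Every large index is either a home index or an excursion to exactly one $i$. There are $o(\log K)$ excursions up to $K$.
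2. If $v$ is large, $k\ge v$, and $(v,k]$ contains no excursion to $i$, then $\nu_{i,k}\le C\phi(v+1)$.
3. At every large home index, $x^k>0$ and $\frac12\le\lambda^kh'(x^k)\le2$.
4. For large $k$, $(\lambda^{k+1})^2\le C\phi(k)\min_i\nu_{i,k}$.

*Proof.* (1) If the equality block is settled, then $h(x^k)\to0$. If it is recurrent, (5.2) and Lemma 4.2 give

$$
|h(x^{k+1})|\le2|\lambda^k|/\rho_k+\sqrt{C/\rho_k}\to0 .
$$

The first two claims now follow from compactness, (H1) and (H3). The third is Theorem 3.1 with $\varepsilon=\frac15$.

(2) Let $j$ be large and not an excursion to $i$. By part 1, $g_i(x^j)\le-\frac14$. We claim that $\mu_i^j=0$. For a recurrent block this follows from $\mu_i^{j-1}/\nu_{i,j-1}\to0$. For a settled block, $\mu_i^j>0$ would make the residual equal to $g_i(x^j)$, whereas the residuals tend to zero.

The residual of the block therefore vanishes on $(v+1,k]$, and the block does not fail there. Since $\xi=1$ and $\phi$ is nondecreasing, the bound follows.

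(3) At a large home index all $\mu_i^k$ vanish, so

$$
\mathcal L_{k-1}'(x^k)=-1+\lambda^kh'(x^k)+\frac{x^k-x^{k-1}}{\gamma_{k-1}},
$$

and the last term tends to zero. If $x^k=0$, this derivative would be negative, contradicting minimality. So $x^k$ is an interior point and the derivative is zero.

(4) There are infinitely many home indices, and $h'(x^k)\to0$ along them. By part 3, $\lambda^k$ is unbounded. The equality block is therefore recurrent, and $\lambda^k/\rho_k\to0$.

Fix $i$. Since $h'(i)\neq0$, for large $k$ there are points $z_k\to i$ with $h(z_k)=-\lambda^k/\rho_k$, and $g_j(z_k)\le-\frac14$ for $j\ne i$. Taking $z=z_k$ in (5.1) gives $(\lambda^{k+1})^2\le C\rho_k\nu_{i,k}$. Finally, $\rho_k\le\max\{\rho_0,\hat\rho\phi(k)\}$. ∎

Part 4 bounds $\lambda$ in terms of the smallest inequality penalty. We now show that a long stay near the solution forces $\lambda$ to grow.

**Lemma 5.2 (Stretches of home indices).** There is $L_0\in\mathbb N$ with the following property. Let $s$ be large, let $L\ge L_0$, and let $s,\dots,s+L$ be home indices. Then $\rho_{s+L_0}\ge\hat\rho\phi(s)$. If $L\ge2L_0$, then for every $z\in(0,\bar x]$,

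$$
\min\Big\{L\phi(s)h(z),\ \frac1{h'(z)}\Big\}^2\le C\,\phi(s+L)\min_i\nu_{i,s+L},\tag{5.3}
$$

with $C$ independent of $s$, $L$ and $z$.

*Proof.* By Lemma 5.1(3), $h(x^k)$ and $\lambda^k$ are positive on the stretch, so $\lambda^k$ increases there.

Choose $L_0$ with $\beta^{L_0-1}<(1-\beta)^2/32$ and put $t=s+L_0$. Suppose that the equality block passes throughout $(s,t]$. Then $h(x^t)\le\beta^{L_0-1}h(x^{s+1})$, and in particular $x^t\le x^{s+1}$. Since $\rho_sh(x^{s+1})\le\lambda^{s+1}$,

$$
\lambda^t\le\lambda^{s+1}+\frac{\beta}{1-\beta}\rho_sh(x^{s+1})\le\frac{\lambda^{s+1}}{1-\beta}.
$$

Lemma 5.1(3) now gives $h'(x^t)\ge\frac{1-\beta}4h'(x^{s+1})$. By (H2),

$$
h(x^t)=\frac{h'(x^t)^2}{\omega(x^t)}\ge\frac{(1-\beta)^2}{32}\,h(x^{s+1}),
$$

a contradiction. So the block fails in $(s,t]$, and $\rho_t\ge\hat\rho\phi(s)$.

Now let $L\ge 2L_0$. If $x^k\le z$ for some $k$ in the stretch, then $\lambda^{s+L}\ge\lambda^k\ge1/(2h'(z))$. Otherwise each of the last $L-L_0\ge L/2$ increments of $\lambda$ is at least $\hat\rho\phi(s)h(z)$. In both cases

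$$
\lambda^{s+L}\ge\tfrac12\min\{\hat\rho L\phi(s)h(z),\,1/h'(z)\}.
$$

Lemma 5.1(4) with $k=s+L-1$ completes the proof. ∎

**Proof of Theorem 3.2.** We first show that if $v$ is large, $K>v$, and $(v,K)$ contains at most $B-2$ excursions, then

$$
K\le Cv^\alpha\log^4K.\tag{5.4}
$$

We may assume $K>2v$. For some $i\in[B-1]$ there is no excursion to $i$ in $(v,K)$, so $\nu_{i,K-1}\le Cv^\alpha$ by Lemma 5.1(2). Also, $[K/2,K)$ contains a stretch $s,\dots,s+L$ of home indices with $L\ge K/(4B)$.

Put $S=L\phi(s)\asymp K^{\alpha+1}$ and $z=2/\log S$. Then $h(z)\asymp S^{-1/2}$ and $h'(z)\asymp S^{-1/2}\log^2S$. Inequality (5.3) becomes $S/\log^4S\le CK^\alpha v^\alpha$, which is (5.4).

For fixed $v$, (5.4) fails as $K\to\infty$. So there are infinitely many excursions $v_1<v_2<\cdots$. For large $j$, (5.4) applies with $v=v_j$ and $K=v_{j+B-1}$. It gives first $K\le v^{2\alpha}$, and then

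$$
\log K\le\alpha\log v+5\log\log v,\qquad\log\log K\le\log\log v+\log(2\alpha).
$$

Let $F(v):=\log v+\frac6{\alpha-1}\log\log v$. The last two inequalities imply

$$
F(v_{j+B-1})\le\alpha F(v_j)-\log\log v_j+\tfrac{6}{\alpha-1}\log(2\alpha)\le\alpha F(v_j)
$$

for all $j\ge j_0$, with $j_0$ large. By induction, $\log v_{j_0+l(B-1)}\le\alpha^lF(v_{j_0})$ for all $l\ge0$. The number of excursions up to a large index $K$ is thus at least

$$
(B-1)\Big\lfloor\log_\alpha\frac{\log K}{F(v_{j_0})}\Big\rfloor=(B-1)\log_\alpha\log K-O(1).
$$

By compactness the excursions have an accumulation point, which is infeasible. Theorem 3.1 supplies the matching upper bound. ∎

**Proof of Theorem 3.3.** By Lemma 5.1(1), it suffices to show that there are finitely many excursions if and only if $\alpha\ge2d-2$. Put $p=(2d-1)/(d-1)$. The condition $\alpha\ge2d-2$ is equivalent to $2(\alpha+1)/p\le\alpha$.

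Suppose that there are finitely many excursions. Then $\nu_{1,k}$ is bounded by Lemma 5.1(2). Apply (5.3) with $L=s$, $S=s\phi(s)$ and $z=S^{-1/(2d-1)}$. Both terms in the minimum are of order $S^{1/p}$. Hence $s^{2(\alpha+1)/p}\le Cs^\alpha$ for all large $s$, and $\alpha\ge2d-2$.

Conversely, let $\alpha\ge2d-2$ and suppose that there are infinitely many excursions. Then the inequality block is recurrent and $\nu_{1,k}\to\infty$. If $k+1$ is an excursion, then $\mu_1^{k+1}\ge\nu_{1,k}/4$, and (5.2) gives

$$
\frac{(\lambda^{k+1})^2}{\rho_k}+\frac{\nu_{1,k}}{16}\le\frac{(\lambda^k)^2}{\rho_k}+C.\tag{5.5}
$$

In particular, $|\lambda^{k+1}|\le|\lambda^k|$ at large excursions. If $k+1$ is a large home index, then $0<\lambda^{k+1}\le C(x^{k+1})^{1-d}$. Convexity of $|\cdot|^p$ and the identity $(p-1)(d-1)=d$ give

$$
|\lambda^{k+1}|^p-|\lambda^k|^p\le p(\lambda^{k+1})^{p-1}\rho_kh(x^{k+1})\le C\rho_k .
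$$

Summing, $|\lambda^k|^p\le Ck^{\alpha+1}$, so $(\lambda^k)^2\le Ck^\alpha$.

The excursions have density zero, so infinitely many of them are immediately preceded by $L_0+1$ home indices. For such an excursion $k+1$, Lemma 5.2 gives $\rho_k\ge\hat\rho\phi(k-L_0)$. The right-hand side of (5.5) is then bounded, contradicting $\nu_{1,k}\to\infty$. ∎

## 6 When the whole residual sequence vanishes

**Proposition 6.1 (Two blocks, geometric schedule).** If $B=2$ and the schedule is geometric, then $r_1^k\to0$ and $r_2^k\to0$ in every run.

*Proof.* There are $q>1$ and $k_0$ such that, whenever $k_0\le s\le t$ and block $i$ fails $l$ times in $(s,t]$,

$$
\rho_{i,t}\ge\tfrac12q^{\,l}\rho_{i,s}.\tag{6.1}
$$

For $\xi>1$, take $q=\xi$. For $\xi=1$, the penalty equals $\hat\rho_i\phi(k)$ after each late failure $k$. Any $Q+1$ such failures at least double it, so we can take $q=2^{1/(Q+1)}$.

By symmetry it suffices to treat $r_2^k$, and we may assume that block 2 is recurrent. We claim that

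$$
\sqrt{V_t+\Delta}\le\sqrt{V_s}+C\quad\text{if }k_0\le s\le t\text{ and block 2 passes throughout }(s,t].\tag{6.2}
$$

Let $s_0=\min\{t,s+\lceil\kappa\sqrt{V_s+\Delta}\rceil\}$. By (4.1), $V_{s_0}\le V_s+C(1+\sqrt{V_s})$, which proves (6.2) if $s_0=t$. Otherwise, Lemma 4.3(1) shows that $a_{2,k}$ varies by at most $1$ on $[s_0,t]$. Then (4.1) gives

$$
a_{1,k+1}\le\bar a_{1,k+1}\le a_{1,k}+\Delta+1\qquad(s_0\le k<t).
$$

Let $s_1<\dots<s_l$ be the failures of block 1 in $(s_0,t]$. Apply Lemma 4.3(2) with $I=\{1\}$ on each interval $(s_{j},s_{j+1}-1]$ and on $(s_l,t]$. After multiplication by $\sqrt{\rho_{1,s_j}}$, this yields

$$
\|y_1^{s_{j+1}}\|\le\|y_1^{s_j}\|+D\sqrt{\rho_{1,s_j}}\quad(0\le j<l),\qquad\|y_1^t\|\le\|y_1^{s_l}\|+D\sqrt{\rho_{1,s_l}} .
$$

Adding these inequalities, dividing by $\sqrt{\rho_{1,t}}$ and using (6.1), we get

$$
\sqrt{a_{1,t}}\le\sqrt{a_{1,s_0}}+\sqrt2D\sum_{j\ge0}q^{-j/2}.
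$$

Together with $a_{2,t}\le a_{2,s_0}+1$, this gives $V_t\le V_{s_0}+C(1+\sqrt{V_{s_0}})$, and (6.2) follows.

Now let $k_1<k_2<\cdots$ be the failures of block 2 after $k_0$. By (6.2), the bound $V_{k+1}\le V_k+\Delta$ and induction, $\sqrt{V_k+\Delta}\le Cl$ for $k_l\le k<k_{l+1}$. For these $k$, (4.2) and (6.1) give $\|r_2^{k+1}\|\le Clq^{-l/2}$, which tends to zero. ∎

**Proposition 6.2 (Two blocks, any other schedule).** If the schedule is not geometric, there is a $C^\infty$ instance of (3.2) with $B=2$ on which every exact run has infinitely many excursions.

*Proof.* Here $\xi=1$, and for each $j\ge1$ there is $s_j\ge j$ with $\phi(s_j+j^4)<2\phi(s_j)$. Define

$$
\theta_j=\log\Big(j^3\sqrt{\phi(s_j)}\Big),\qquad w(\theta)=\sum_{j\ge1}\frac{j^{-2}}{4+(\theta-\theta_j)^2},\qquad X(\theta)=\int_\theta^\infty w .
$$

The function $w$ is positive, smooth and integrable. Termwise estimates give $|w'|\le w/2$ and $|w^{(l)}|\le C_lw$ for all $l$. The first term gives $1/w(\theta)=O(\theta^2)$ as $\theta\to\infty$.

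The map $X$ decreases smoothly to $0$ and has nonzero derivative. Define $h$ near $0$ by $h(X(\theta))=e^{-\theta}$, and by $h=0$ on $(-\infty,0]$. Then

$$
h'(X(\theta))=e^{-\theta}/w(\theta),\qquad\omega(X(\theta))=e^{-\theta}/w(\theta)^2 .
$$

Both expressions are nonincreasing in $\theta$ because $|w'|\le w/2$. So (H2) holds.

By induction, $h^{(l)}(X(\theta))$ is $e^{-\theta}w(\theta)^{-l}$ times a polynomial in the bounded ratios $w'/w,w''/w,\dots$. It therefore tends to zero as $\theta\to\infty$, and $h$ is $C^\infty$ at $0$ with $h'(0)=0$. Extend $h$ smoothly beyond a small $\bar x$ so that (H1) holds, and take $g_1(x)=x-\frac12$.

Suppose that an exact run has finitely many excursions, so that $\nu_{1,k}$ is bounded. For large $j$, apply (5.3) with $s=s_j$, $L=j^4$ and $z=X(\theta_j)$. Since $w(\theta_j)\ge1/(4j^2)$,

$$
L\phi(s)h(z)=j\sqrt{\phi(s_j)},\qquad 1/h'(z)\ge\tfrac14j\sqrt{\phi(s_j)} .
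$$

Hence $j^2\phi(s_j)\le C\phi(s_j+j^4)\le2C\phi(s_j)$ for all large $j$, which is impossible. ∎

With three blocks, two of them can hand a growing multiplier back and forth. The receiver has its penalty raised just before the transfer, and so passes its test during the transfer.

**Proposition 6.3 (Three or more blocks).** Let $B\ge3$, let the parameters be arbitrary, and let $y^0=0$. There are a $C^\infty$ problem on $\mathbb R$ with $B$ scalar equality blocks and $f_2=0$, and a run on it, such that each $x^{k+1}$ is a local minimizer of $\Phi_k$ and $\sup_k|c_3(x^k)|=\infty$.

*Proof.* Take $c_i\equiv0$ for $i>3$. We first prescribe residuals $r^k\in\mathbb R^3$, which determine the multipliers and penalties through steps 3 and 4. We choose them so that

$$
\sum_i\bar a_{i,k+1}\le V_k+1\ \text{ for all }k,\qquad\sup_k|r_3^k|=\infty.\tag{6.3}
$$

Residuals that are not mentioned are zero.

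For $i\in\{1,2\}$ and $v\ge0$, say that the state is $(i,v)$ if $y_i=\sqrt{v\rho_i}$ and the other multipliers vanish. Here $\rho_i$ denotes the current penalty. The initial state is $(1,0)$. With $j=3-i$, the following moves lead from $(i,v)$ to $(j,v+1)$.

- *Wait.* Take $r=0$ at least once, until the current index $k$ satisfies $\hat\rho_j\phi(k+1)\ge(v+1)\rho_j/\beta^2$. All blocks pass, and the state does not change.
- *Raise the penalty.* Take $r_j^{k+1}=\rho_j^{-1/2}$. Then $y_j^{k+1}=\sqrt{\rho_j}$ and only block $j$ fails. Its new penalty satisfies $\rho_j'\ge(v+1)\rho_j/\beta^2$.
- *Transfer.* Take $r_i^{k+2}=-\sqrt{v/\rho_i}$ and $r_j^{k+2}=\big(\sqrt{(v+1)\rho_j'}-\sqrt{\rho_j}\big)/\rho_j'$. Then $0\le r_j^{k+2}\le\beta\rho_j^{-1/2}$, so block $j$ passes and the state is $(j,v+1)$.

In each of the last two moves, the sum in (6.3) equals $v+1$, while the preceding value of $V$ is at least $v$. The penalty $\rho_3$ does not change.

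For $l=1,2,\dots$, repeat these moves until the state $(i,v)$ has $v\ge l^2\rho_3$. Then take $r_i=-\sqrt{v/\rho_i}$ and $r_3=\sqrt{v/\rho_3}\ge l$, for which the sum in (6.3) equals $v$. In the next iteration choose $r_3$ so that $y_3$ returns to zero. The state is again $(1,0)$, and we continue with $l+1$. This proves (6.3).

We now realize these residuals at the points $x^k=k$. Step 5 determines $\gamma_k\ge\delta k^2$, so $\Gamma_k:=\sum_{j<k}1/(2\gamma_j)$ is bounded. Choose smooth functions $c_i$ that equal $r_i^k$ near each $k\in\mathbb N$. Choose a smooth $f_1$ with $f_1(0)=0$ that is affine near each $k+1$, with

$$
f_1(k+1)=-\Gamma_{k+1}-\frac12\Big(\sum_i\bar a_{i,k+1}-V_k\Big),\qquad f_1'(k+1)=-\frac1{\gamma_k}.
$$

By (6.3) these values are bounded below, and the slopes are bounded. A partition of unity therefore gives such an $f_1$ that is bounded below. Assumption 2.1 holds with $x^0=0$.

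Near $k+1$, the function $\Phi_k$ is convex and has derivative zero at $k+1$. So $k+1$ is a local minimizer, and its value is $\Phi_k(k+1)=-\Gamma_k\le0\le\Phi_k(0)$. For $k\ge1$,

$$
\Phi_k(k)=\Phi_{k-1}(k)-\frac1{2\gamma_{k-1}}+\sum_i\frac{\rho_{i,k-1}+\rho_{i,k}}2(r_i^k)^2\ge-\Gamma_k .
$$

Thus step 2 holds whichever point step 1 selects. ∎

**Proof of Theorem 3.4.** Remark 4.5 and Proposition 6.1 show that (b) implies (a). Propositions 6.2 and 6.3 show that (a) fails in all other cases. The last assertion follows from Proposition 6.2 and compactness. ∎

## 7 Conclusions

The subsequence in the convergence theorem of [1] can be enlarged to contain all but $o(\log K)$ of the first $K$ indices, at any fixed accuracy above the limiting inner tolerance. In general it cannot be replaced by the whole sequence. For the purely polynomial update, the worst-case number of exceptional iterations is $(B-1)\log_\alpha\log K+O(1)$, and solving the subproblems globally does not reduce it. The exceptions come from testing the blocks separately, and a common test leaves only finitely many.

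Two questions remain open. We do not know whether a geometric schedule makes the residuals vanish for $B\ge3$ when the run is required to be exact. We also do not know whether the lower bound persists for a prescribed local inner solver, such as the warm-started proximal gradient method.

## References

[1] A. D. Adeoye, P. Latafat, A. Bemporad. A proximal augmented Lagrangian method for nonconvex optimization with equality and inequality constraints. arXiv:2509.02894, 2025.

[2] R. Andreani, E. G. Birgin, J. M. Martínez, M. L. Schuverdt. Augmented Lagrangian methods under the constant positive linear dependence constraint qualification. *Math. Program.* 111, 2008.

[3] E. G. Birgin, A. De Marchi, P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

[4] E. G. Birgin, C. A. Floudas, J. M. Martínez. Global minimization using an augmented Lagrangian method with variable lower-level constraints. *Math. Program.* 125, 2010.

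[5] E. G. Birgin, J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization.* SIAM, 2014.

[6] E. G. Birgin, J. M. Martínez. Complexity and performance of an augmented Lagrangian algorithm. *Optim. Methods Softw.* 35, 2020.

[7] A. R. Conn, N. Gould, A. Sartenaer, Ph. L. Toint. Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints. *SIAM J. Optim.* 6, 1996.

[8] A. De Marchi, T. Hoheisel, P. Mehlitz. Augmented Lagrangian methods for fully convex composite optimization. arXiv:2511.07117, 2025.

[9] B. Evens, P. Latafat, A. Themelis, J. Suykens, P. Patrinos. Neural network training as an optimal control problem: an augmented Lagrangian approach. arXiv:2103.14343, 2021.

[10] G. N. Grapiglia, Y. Yuan. On the complexity of an augmented Lagrangian method for nonconvex optimization. *IMA J. Numer. Anal.* 41, 2021.

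[11] C. Kanzow, D. Steck. An example comparing the standard and safeguarded augmented Lagrangian methods. *Oper. Res. Lett.* 45, 2017.

[12] C.-Y. Wang, D. Li. Unified theory of augmented Lagrangian methods for constrained global optimization. *J. Global Optim.* 44, 2009.
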